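# PascalReduce: Optimal Trees and the Limits of Coding in Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous gradient aggregation over a tree of $N$ workers in the latency model of CodedReduce (CR). Computation times are shifted exponential, a message takes time $t_c$, and a node receives one message at a time. The authors of CR asked which tree minimizes the expected run-time. We solve this problem to first order, optimizing also over the data allocation and over all codes that, like CR, fix each worker's message in advance. Let $c$ be the mean straggling delay on a $1/N$ share of the data, in units of $t_c$. The optimum is $(1+o(1))\,t_c\ln N/h(p)$, where $h$ is the binary entropy and $p\le 1/2$ is maximal subject to $c\,h(p)\le 1-p$. It is attained by an irregular tree with no redundancy, so such codes give no first-order gain. We then consider arbitrary schemes on a fixed tree. The straggler-free time $t_c\log_2N$ is asymptotically attainable if and only if $c\le 1/\ln 4$. Above this threshold, a scheme with standby workers is strictly faster than every fixed-message code. As $c$ grows it removes half of the communication overhead, and no scheme removes more.

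## I. Introduction

An iteration of synchronous distributed gradient descent is delayed by slow workers and by congestion at the nodes that collect results. Gradient Coding (GC) [2] treats the first problem with redundant computation. CodedReduce, due to Reisizadeh, Prakash, Pedarsani and Avestimehr [1], treats both by applying a gradient code at every parent of a regular tree. It has the least computation load for its worst-case resiliency, and with a fixed number $L$ of layers its expected run-time is $\Theta(N^{1/L})$.

Later work has considered non-uniform loads [3], communication delays and partial stragglers [4], and shorter messages [5]. The closest work on run-time is by Tang et al. [6], who optimize straggler tolerances and node selection in a given two-layer hierarchy. Run-times with one layer are analyzed in [7], [8].

Without coding or randomness, optimal aggregation trees are well understood. Binomial trees and their relatives are optimal [9], [10], and the best balanced tree has constant fan-in [11]. Random delays on a given tree are studied in [12], and [13] observes that load imbalance favors wider trees. To our knowledge, none of these results settles the following problem, whose first half is posed in the conclusion of [1].

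> *Which tree on $N$ workers has the least expected run-time, and how much can coding reduce that time once the tree is chosen well?*

We propose a scheme called PascalReduce (PR), which rests on two ideas. First, most gradients are ready early and are limited by port contention, whereas the last few are limited only by depth. Slices of binomial trees give the best trade-off between these two costs. Second, a replica can be attached high in the tree and read only when its data is missing. It then shortens the path of a late gradient at almost no cost in port time.

We prove three results. PR without replicas is asymptotically optimal among all trees, allocations and fixed-message codes (Theorem 1). PR with replicas beats this whole class whenever stragglers affect the leading term (Theorem 2). Finally, a converse for arbitrary schemes locates that threshold exactly and matches the overhead of PR under heavy straggling (Theorem 3).

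## II. Problem Setup and Background

### A. Problem Setting

A master needs the sum of the gradients $\mathbf g_x$ over a data set of size $d$. As in [1], the data is divisible: it may be cut into any finite number of equal *points* $x$. Before the iteration, a scheme fixes a tree on the $N$ workers, rooted at the master, and a set of points for each worker. The workers that store $x$ are its *holders*. The master stores no data.

*Computation Time Model:* A worker with $d_i$ data obtains its gradients at time $ad_i+d_iE_i/\mu$, where the $E_i$ are independent standard exponentials.

*Communication Time Model:* Messages go from child to parent, and each takes time $t_c$. A node receives at most one message at a time, and it may compute, send and receive concurrently. A parent learns at no cost which children are ready and which points their messages cover. Timing and control information do not depend on gradient values.

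From now on we measure time in units of $t_c$ and data in units of $d/N$. We write $|A|$ for the size of a set of points, so the whole data set has size $N$. A worker with load $w_i$ finishes at time
$$T_i=w_i(b+cE_i),\qquad b=\frac{ad}{Nt_c},\quad c=\frac{d}{N\mu t_c}.$$
We keep $b,c>0$ fixed and let $N\to\infty$, so that both bottlenecks have the same order. If $d$ were fixed instead, a single worker would finish in bounded time.

We compare two classes of schemes.

**Arbitrary schemes** may send any number of messages with any content. A *chain* from $v$ is a sequence of transmissions along the path from $v$ to the master, each starting no earlier than the previous one ends. The sum depends on every $\mathbf g_x$, so:

**(P1)** If a run ends by time $T$, every point $x$ has a holder $i$ with a chain that starts no earlier than $T_i$ and ends by $T$. We say that $i$ *delivers* $x$.

In a **fixed-message scheme**, each worker $v$ sends at most one message, which is a function of the gradients chosen in advance. Let $X_v$ be the set of points on which it depends. For the master, $X_v$ is the whole data set. Then:

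**(P2)** When $v$ sends, or the master finishes, $X_v$ is covered by the sets $X_u$ of the children already received, together with the data of $v$ if its computation has ended.

Let $T^*_{\rm all}\le T^*_{\rm fix}$ be the infima of the expected run-time over the two classes. Our lower bounds use only (P1) and (P2). They therefore hold for nonlinear codes, and even for schedulers that know all the $T_i$ in advance.

### B. CodedReduce

CR uses a tree with $L$ layers and $n$ children per parent. Each parent decodes a prescribed linear combination from any $n-s$ children. Each worker stores a fraction $r_{\rm CR}=1/\sum_{j=1}^L(n/(s+1))^j$ of the data. Thus CR is a fixed-message scheme, as are GC and the code of [6].

### C. Binomial Trees

The binomial tree of order $m$ has as its nodes the empty word and the binary words of length at most $m$ that end in 1. A child is obtained by appending $0^{r-1}1$ for some $r\ge1$. If the node with a word of length $R$ transmits during $[m-R,m-R+1]$, then siblings never collide and the root has the sum at time $m$. Without stragglers this gives the classical time $\log_2N+O(1)$.

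## III. Proposed PascalReduce Scheme

Write $h(p)=-p\ln p-(1-p)\ln(1-p)$ and $q=1-p$.

### A. Description of PR Scheme

The *$(m,l)$-block* consists of the nodes of the binomial tree of order $m$ with exactly $l$ ones, together with their ancestors. It has $\binom ml$ leaves, all at depth $l$. For $l\le m/2$, its number of nodes is $\binom{m+1}{l}\le2\binom ml$.

The parameters of PR are a density $p\in(0,1/2]$, a number of stages $k$, a replication factor $\rho$, levels $0=j_1\le\dots\le j_\rho\le k$, and an offset $g>0$. None of them depends on $N$.

**PR.Allocate:**

1. Take the least $m$ such that $K=\binom ml$, with $l=\lfloor pm\rfloor$, satisfies $K^k\ge N/\sqrt{\ln N}$.
2. The master is the *hub* of level $k$. Each hub of level $j\ge1$ is the root of an $(m,l)$-block whose leaves are hubs of level $j-1$. These blocks use at most $4K^k$ workers, which only relay.
3. Put $f=\lfloor (N-4K^k)/(\rho K^k)\rfloor$. Cut the data into $fK^k$ equal *batches*, and assign $f$ of them to each hub of level 0. A batch also belongs to every hub above that one.
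4. Give each batch to $\rho$ workers of its own. Attach the $r$-th of them, as a leaf, directly to the batch's hub of level $j_r$. These workers are called *standbys*. Any remaining workers are unused.

**PR.Execute:** Time is divided into unit slots. Put $\Delta=2f+2$ and $t_j=\lceil g\ln N\rceil+j(m+\Delta)$.

1. At time $t_j$, each hub of level $j<k$ closes the sum of the batches it has. The block above it adds these sums by the binomial schedule: a node with a word of length $R$ transmits at time $t_j+m-R$.
2. An inner node of a block *opens* at its scheduled transmission time. A hub of level $j$ opens at $t_j-\Delta$. In both cases its scheduled receptions are over.
3. A batch that first reaches a hub after its sum is closed is forwarded separately, as an *extra*.
4. In every slot, an open node receives one waiting item if there is any. An item is an extra held by a child, or the result of a finished standby whose batch the node lacks. Hubs discard duplicates.

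The master finishes when it has all batches.

*Plain PR* uses the same tree with $\rho=1$ and no timetable. Each relay receives its children in the order in which they become ready, and then sends their sum. It is an uncoded fixed-message scheme.

### B. An Example for PR

**Example 1.** The root of the $(4,2)$-block has children $1$, $01$ and $001$. Their leaves are $\{11,101,1001\}$, $\{011,0101\}$ and $\{0011\}$. The senders in the four slots are
$$\{1001,0101,0011\},\quad\{101,011,001\},\quad\{11,01\},\quad\{1\}.$$
Six leaves are gathered in four slots, whereas a regular tree of depth two gathers four. A very late leaf needs two more slots after it finishes. A standby for that leaf, attached to the root, needs one slot, and it uses no port time if the leaf is punctual.

### C. Theoretical Guarantees of PR

**Optimal Tree:** Define
$$p_c=\max\Big\{p\le\tfrac12:\ \frac{h(p)}{1-p}\le\frac1c\Big\},\qquad \tau(c)=\frac1{h(p_c)}.$$

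**Theorem 1.** For all $b,c>0$,
$$T^*_{\rm fix}=(\tau(c)+o(1))\ln N .$$
Plain PR with $p=p_c$ has expected run-time at most $(\tau(c)+2c/k+o(1))\ln N$.

The proof is in Appendix C.

**Remark 1.** The optimal tree has depth $(p_c\tau(c)+o(1))\ln N$, and each worker stores at most a $(1+o(1))/N$ fraction of the data. The tree is irregular. At a hub of positive level, the $r$-th child carries a share of about $p_c(1-p_c)^{r-1}$ of the hub's data.

**Remark 2.** For every choice of $n$, $L$ and $s$, the expected run-time of CR is at least $(\tau_{\rm reg}(c)-o(1))\ln N$, where
$$\tau_{\rm reg}(c)=\min_{\nu=2,3,\dots}\max\Big\{\frac{\nu}{\ln\nu},\ c+\frac1{\ln\nu}\Big\}>\tau(c).$$
For $c\le1/\ln4$ the ratio $\tau_{\rm reg}/\tau$ is $3\ln2/\ln3\approx1.89$. See Appendix F.

**Gain from Standbys:** Redundancy becomes useful once a node may send a sum with some batches missing. For $c>1/\ln4$, define
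$$\tau_+(c)=\min_{p_c\le p\le1/2}\ \frac{1}{h(p)\Big(1-\big(1-\frac{q}{c\,h(p)}\big)^{1/q}\Big)} .$$

**Theorem 2.** If $c>1/\ln4$, then PR gives $T^*_{\rm all}\le(\tau_+(c)+o(1))\ln N$, and $\tau_+(c)<\tau(c)$.

The proof is in Appendix D. Backup tasks [14] and multiple messages per worker [15] are established tools. The gain here comes from how the replicas are spread over the depths of the tree.

**Limits of Arbitrary Schemes:** Define
$$G(p)=\int_0^p\frac{h'(u)}{1-u}\,du,\qquad \tau_-(c)=\min\Big\{\frac1{h(p)}:\ 0<p\le\tfrac12,\ G(p)\le\frac1c\Big\}.$$

**Theorem 3.** (i) For all $b,c>0$, we have $T^*_{\rm all}\ge(\tau_-(c)-o(1))\ln N$.

(ii) If $c>1/\ln4$, there is $\eta>0$ such that $T^*_{\rm all}\ge(1+\eta-o(1))\log_2N$.

The proof is in Appendix E. Appendix F derives the following consequences.

**Corollary 1.**

1. $T^*_{\rm all}=(1+o(1))\log_2N$ if and only if $c\le1/\ln4$.
2. $\tau(c)\le1.21\,\tau_-(c)$ for every $c$.
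3. As $c\to\infty$,
$$\tau(c)=c+\frac{1+o(1)}{\ln c},\qquad \tau_\pm(c)=c+\frac{1/2+o(1)}{\ln c}.$$

**Remark 3.** Computation alone takes time $(c-o(1))\ln N$ under any allocation, by Lemma 2 below with equal thresholds. The excess over $c$ is therefore the overhead of communication. By part 3, standbys halve this overhead for large $c$, and the factor two is optimal.

## IV. Numerical Evaluation of PR

Table I evaluates the formulas above. We report no cluster experiments.

**Table I.** Coefficient of $t_c\ln N$ in the expected run-time.

| $c$ | CR, lower bound | Best fixed-message scheme | PR with standbys | Any scheme, lower bound $\tau_-$ |
|---|---|---|---|---|
| $\le1/\ln4\approx0.72$ | 2.73 | 1.44 | 1.44 | 1.44 |
| 1 | 2.73 | 1.54 | 1.52 | 1.44 |
| 2 | 2.89 | 2.36 | 2.31 | 2.16 |
| 5 | 5.38 | 5.25 | 5.20 | 5.11 |

The neural network simulation in [1] has $N=156$, $(n,L,s)=(12,2,5)$ and $b=c=0.32$, which is below the threshold. In the model above, CR then needs time at least $bNr_{\rm CR}+L(n-s)=22.32$. An uncoded subtree of the binomial tree of order 8 has expected run-time at most $b+c\sum_{i=1}^{156}1/i+8<10.2$.

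## V. Conclusion

We determined the leading term of the best run-time obtainable from CR by changing its tree, its allocation or its fixed-message code. The optimum uses no coding. Redundancy helps at first order only if messages adapt to the stragglers, and then exactly when $c>1/\ln4$.

For a fixed $c$ above this threshold, the exact constant for arbitrary schemes remains open. Our results also depend on the latency model, in which messages are indivisible and every worker eventually finishes. Plain PR does not have the tolerance of CR to permanent failures.

## Appendix A: Two Lemmas for the Lower Bounds

Each lower bound fixes an integer deadline $T=\Theta(\ln N)$ and shows that the run ends by $T$ with probability $o(1)$, uniformly over schemes. The expected run-time is then at least $(1-o(1))T$.

A worker with load above $W=T/b$ cannot finish by $T$, so we do not count it as a holder. We may assume that every point still has a holder. We write $\operatorname{dep}(v)$ for the depth of $v$, and use the standard bound
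$$\sum_{j\le uT}\binom Tj\le e^{Th(u)}\qquad(0\le u\le\tfrac12).\tag{1}$$

The first lemma is the classical doubling argument, with depths recorded.

**Lemma 1.** For any single-port schedule of transmissions in $[0,T]$, some nodes can be labelled with distinct words, of lengths $R(v)\le T$, so that:

- (a) The labelled nodes form a subtree containing the master, and the labels embed it in the binomial tree of order $T$.
- (b) Every child that completes a transmission to a labelled node $v$ by time $T-R(v)$ is labelled. Every labelled worker $v$ starts a transmission by time $T-R(v)$.
- (c) If a chain from $v$ starts at time $t$ and ends by $T$, then $v$ is labelled and $R(v)\le T-t$.

In particular, at most $2^R$ labelled nodes have length at most $R$, and at most $\binom Rj$ of them have depth $j$. At most $2^{T-R(v)}$ labelled nodes lie in the subtree of $v$.

*Proof.* Give the master the empty word. For a labelled node $v$, take the children that complete a transmission to $v$ by time $T-R(v)$. Order them by their last such transmission, latest first, and give the $r$-th the word of $v$ followed by $0^{r-1}1$. Receptions are disjoint unit intervals, so that transmission starts by time $T-R(v)-r$. This gives (a) and (b), and (c) follows by induction on depth. The counts follow by padding words with zeros. ∎

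The second lemma selects points with disjoint holder sets, a device also used in [16].

**Lemma 2.** Let the $N$ workers have thresholds $\theta_i\in[0,T]$ with mean $\bar\theta$. Call a point *slow* if $T_i>\theta_i$ for all its holders. There is a set $I$ of $N^{1-o(1)}$ points with pairwise disjoint holder sets, each slow with probability at least $e^{-\bar\theta/c-1}$. These events are independent.

*Proof.* A point $x$ is slow with probability at least $e^{-\varphi(x)}$, where $\varphi(x)$ is the sum of $\theta_i/(cw_i)$ over its holders. The mean of $\varphi$ over the data is at most $\bar\theta/c$. Put $Z=1+T/c$. By Markov's inequality, the points with $\varphi\le\bar\theta/c+1$ have total size at least $N/Z$.

The mean number of holders is at most $W$. After removing points with more than $2WZ$ holders, size at least $N/(2Z)$ remains. Each remaining point shares holders with a set of size at most $2W^2Z$. Greedy selection therefore gives at least $N/(4W^2Z^2)$ points. ∎

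## Appendix B: Run-Time of PR

Write $h=h(p)$, and let $n_j$ be the number of indices $r$ with $j_r\le j$.

**Lemma 3.** Suppose that for $j=0,\dots,k$,
$$a_j:=\frac1{c\rho}\Big[n_j\Big(g+\frac j{kh}\Big)-\frac p{kh}\sum_{i<j}n_i\Big]>\frac{j+1}k.\tag{2}$$
Then the expected run-time of PR is at most $(g+1/h+o(1))\ln N$.

*Proof.* Increasing $m$ by one changes $\binom m{\lfloor pm\rfloor}$ by a bounded factor. Hence $K^k=\Theta(N/\sqrt{\ln N})$ and $f=\Theta(\sqrt{\ln N})$. Also $m\sim\ln N/(kh)$, $l\sim pm$, and each batch has size $\rho+o(1)$.

For a batch whose standbys finish at times $S_1,\dots,S_\rho$, put
$$Y_j=\min_{r:\,j_r\le j}\big(S_r+(j-j_r)l\big)+(j+1)\Delta .$$
Call the batch *overdue at level $j$* if $Y_j>t_j$. Multiplying the exponential tails of its standbys shows that this has probability $N^{-a_j+o(1)}$. Different batches are independent.

A hub of level $j+1$ has $N^{(j+1)/k+o(1)}$ batches. By (2), the probability that more than $f$ of them are overdue at level $j$ is $N^{-\Omega(f)}$. Let $\mathcal E$ be the event that this happens at no hub. Then $\mathbb P[\mathcal E^c]=N^{-\omega(1)}$.

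**Claim 1.** On $\mathcal E$, every batch reaches its hub of level $j$ by time $\max\{t_j,Y_j\}$.

*Proof of Claim 1.* We use induction on $j$. A hub lacks at most $f$ batches when it opens. For $j=0$ this is immediate. For $j\ge1$, the induction hypothesis shows that every missing batch is overdue at level $j-1$.

After opening, the hub receives each missing batch at most once as an extra and at most once from a standby. It thus makes at most $2f$ further receptions. If a standby attached to it finishes at time $S$, the hub has that batch by time
$$\max\{S+1,t_j-\Delta\}+2f\le\max\{S+\Delta,t_j\}.$$

For extras we use a standard greedy routing argument (compare [17]). An extra at distance $i$ from the hub at time $t$ has *lag* $t+i$. Its lag stays fixed when it moves, grows by one when it waits, and finally equals its arrival time.

A receiving node at distance $i$ from the hub is open from time $t_j-\Delta-i$ onward. So if an extra has lag $y\ge t_j-\Delta+1$, the node above it receives an item in that slot. Unless that node is the hub, the item is again an extra with lag $y$. Continuing upward, the hub completes a reception at time $y$. This is possible for at most $2f$ values of $y$. An extra that enters the block at time $t$ therefore arrives by time
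$$\max\{t+l,t_j-\Delta+1\}+2f\le\max\{t+l+\Delta,t_j\}.$$
For a missing batch, $t\le Y_{j-1}$. The smaller of the standby and extra bounds is at most $\max\{t_j,Y_j\}$. ∎

On $\mathcal E$, the run-time is at most $t_k+\sum(Y_k-t_k)_+$, where the sum is over batches. The sum has expectation $o(1)$, because $a_k>1$ and the tail of $Y_k$ beyond $t_k$ decays at a constant exponential rate.

In every run, once all nodes are open and all computations have ended, each slot contains a transmission until the master finishes. The run-time is thus at most $\max_iT_i+O(N\ln N)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to its expectation. Finally, $t_k=(g+1/h+o(1))\ln N$. ∎

## Appendix C: Proof of Theorem 1

**Achievability:** Take $\rho=1$, $p=p_c$ and $g=2c/k$. Since $q/h\ge c$, we have $a_j\ge(j+2)/k$, and Lemma 3 applies.

In a run of PR, keep only the last transmission on each edge. There are no duplicates, so everything a relay receives is later forwarded. Its last transmission therefore follows the last transmissions of all its children. We obtain a valid schedule in which each relay sends its complete sum once.

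Receiving unit messages in order of readiness minimizes the time of the last reception, and this time is monotone in the ready times. By induction from the leaves, plain PR is no slower than this schedule. Since $k$ is arbitrary, the upper bound follows.

**Optimality:** For $c\le1/\ln4$ we have $\tau=\tau_-=1/\ln2$, and Theorem 3(i) applies. Assume $c>1/\ln4$ and write $p=p_c$, so that $\tau=1/h(p)=c/(1-p)$. Fix $\varepsilon\in(0,1/3)$ such that $\lambda:=(1+\varepsilon)/c\le\ln4$. Set
$$T=\lfloor(1-3\varepsilon)\tau\ln N\rfloor,\qquad D=\lfloor pT\rfloor .$$
Then
$$e^{Th(p)}\le N^{1-3\varepsilon},\qquad e^{(T-D)\lambda}\le4N^{1-2\varepsilon}.\tag{3}$$

Suppose that a fixed-message scheme ends by $T$ with probability at least $4/N$. We derive a contradiction for large $N$. The idea is that most data must come from depth $D$ or more. A large subtree can be replaced only by other large subtrees, and those have many chances of their own to be late.

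*Step 1: A relaxed notion of being on time.* The *inputs* of a node are its children and its own computation. For a computation $u$, let $X_u$ be the data held by that worker.

Define events from the leaves upward. The computation of worker $i$ is *on time* if $T_i\le T-\operatorname{dep}(i)$. A node $v$ is *on time* if $X_v$ is covered by the sets $X_u$ of at most $T+1$ on-time inputs. Whenever the event just defined has probability below $N^{-2}$, replace it by the empty event. Otherwise call the node or computation *live*. *Late* means not on time.

The events of different inputs of a node are independent. For live $u$, put $z_u=-\ln\mathbb P[u\text{ on time}]$. Then $z_u\le2\ln N$, and so
$$\frac{z_u}{1+2\ln N}\le\mathbb P[u\text{ late}]\le z_u.\tag{4}$$

The replaced events have total probability at most $(2N+1)/N^2<4/N$. Fix a run that ends by $T$ and avoids them, and label it by Lemma 1. By (P2), Lemma 1(b) and induction from the leaves, every labelled node is on time in this run. Hence every labelled node is live. This run serves only to define the sets in Step 3. All probabilities below are unconditional.

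*Step 2: Large inputs are often late.* Let $\lambda_u(x)$ be the sum of $1/(cw_i)$ over the holders of $x$ within $u$, meaning the subtree of $u$ or the single computation $u$. At the master, this function has mean at most $1/c$. So the set $A$ of points at which it is at most $\lambda$ has size at least $\varepsilon N/2$. Each point of $A$ has at most $2W$ holders.

Put $Q=\max\{2W^2(1+2\ln N),\,2T+1\}$, which is polylogarithmic in $N$. Suppose that $u$ is live, that all its workers have depth at least $j$, and that $\emptyset\ne B\subseteq X_u\cap A$. Then
$$\mathbb P[u\text{ late}]\ge\frac{|B|}Q\exp\big(-(T-j)\operatorname{avg}_B\lambda_u\big).\tag{5}$$

To see this, note that $u$ is late if all holders within $u$ of some $x\in B$ finish after time $T-j$. This has probability at least $\xi_x=e^{-(T-j)\lambda_u(x)}$. Greedily choose points of $B$ with disjoint holder sets, in decreasing order of $\xi_x$. Each choice excludes size at most $2W^2$, so the chosen $\xi_x$ sum to at least $|B|\operatorname{avg}_B\xi/(2W^2)$. By independence, $z_u$ is at least this sum. Jensen's inequality and (4) give (5).

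*Step 3: Most data passes through large subtrees down to depth $D$.* Route each $x\in A$ downward from the master. At each node, move to a labelled child $u$ with $x\in X_u$, and stop if there is none. By (P2), the point stops at one of its holders.

Discard the points that stop at depth less than $D$. By (1) and (3), their total size is at most $WN^{1-3\varepsilon}$. For $\operatorname{dep}(v)\le D$, let $A_v$ be the set of remaining points routed through $v$. While some node has $0<|A_v|<N^\varepsilon4^{D-\operatorname{dep}(v)}$, discard all points of $A_v$ and update the sets.

Each node causes at most one discard, and $|A_v|\le W2^{T-R(v)}$ by Lemma 1. The size discarded in this way is therefore at most
$$WN^\varepsilon\sum_{j\le D}\sum_{R\le T}\binom Rj\min\{4^{D-j},2^{T-R}\}.$$
With $y=\min\{D-j,\lfloor(T-R)/2\rfloor\}$, each summand is at most
$$2\cdot4^y\binom Rj\le2(T+1)\binom{2y}y\binom Rj\le2(T+1)\binom T{j+y}\le2(T+1)N^{1-3\varepsilon}.$$
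So the total discarded size is $o(N)$.

Call $v$ *retained* if $A_v$ is nonempty at the end. The master retains size at least $\varepsilon N/4$, and every retained node satisfies
$$|A_v|\ge N^\varepsilon4^{D-\operatorname{dep}(v)}.\tag{6}$$
If $\operatorname{dep}(v)<D$, then $A_v$ is the disjoint union of the sets $A_u$ of at most $T$ retained children.

*Step 4: Lateness propagates upward.*

**Claim 2.** Let $v$ be retained, with depth $j<D$. For each retained child $u$, put $\sigma_u=\operatorname{avg}_{A_u}(\lambda_v-\lambda_u)\in[0,\lambda]$. Then
$$\sum_uz_ue^{-(T-D)\sigma_u}\le(1+1/T)\,z_v.$$

*Proof of Claim 2.* Call $u$ *essential* if $X_v$ cannot be covered by at most $T+1$ live inputs other than $u$. If $v$ is on time, so are all its essential children. By independence, their values $z_u$ sum to at most $z_v$. It therefore suffices to show that every other retained child satisfies
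$$z_v\ge T^2z_ue^{-(T-D)\sigma_u}.\tag{7}$$

Let $B_0$ be the set of points of $A_u$ with $\lambda_v-\lambda_u\le\sigma_u+1/T$. By Markov's inequality, $|B_0|\ge|A_u|/(1+\lambda T)\ge|A_u|/Q$.

Suppose that $u_1,\dots,u_r$ and $B_r$ have been chosen. If $X_v$ can be covered by at most $T+1$ live inputs outside $\{u,u_1,\dots,u_r\}$, choose $u_{r+1}$ in this cover so that $B_{r+1}=B_r\cap X_{u_{r+1}}$ has size at least $|B_r|/Q$. Otherwise stop.

At every stage $r\ge1$, apply (5) to each of $u_1,\dots,u_r$ with $B=B_r$. Since $\sum_i\lambda_{u_i}\le\lambda_v-\lambda_u$,
$$1\ge\prod_{i\le r}\mathbb P[u_i\text{ late}]\ge\Big(\frac{|A_u|}{Q^{r+2}}\Big)^re^{-(T-j)\sigma_u-1}.\tag{8}$$
We have $|A_u|\ge N^\varepsilon$ and $T\sigma_u\le\lambda\tau\ln N$. So for large $N$, (8) prevents $r$ from reaching the constant $\lceil\lambda\tau/\varepsilon\rceil+1$. The process thus stops at a bounded $r$, and $r\ge1$ because $u$ is not essential.

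Now $\sigma_u\le\ln4$, so (6) gives $|A_u|e^{-(D-j)\sigma_u}\ge N^\varepsilon/4$. The final product in (8) is therefore at least $N^{\varepsilon-o(1)}e^{-(T-D)\sigma_u}$. By the stopping rule, $v$ is late whenever $u,u_1,\dots,u_r$ are all late. Independence and (4) give
$$z_v\ge N^{\varepsilon-o(1)}z_ue^{-(T-D)\sigma_u},$$
which implies (7). ∎

To finish, we show that every retained node satisfies
$$z_v\ge(1+1/T)^{-(D-\operatorname{dep}(v))}\,\frac{|A_v|}Q\exp\big(-(T-D)\operatorname{avg}_{A_v}\lambda_v\big).$$
At depth $D$, this follows from (4) and (5). It passes from children to their parent by Claim 2 and Jensen's inequality with weights $|A_u|/|A_v|$.

At the master, (3) now gives $z\ge N^{2\varepsilon-o(1)}$. This contradicts $z\le2\ln N$. Letting $\varepsilon\to0$ proves the theorem. ∎

## Appendix D: Proof of Theorem 2

Fix $p\in[p_c,1/2]$, and let $\tau'$ exceed the value at $p$ of the expression defining $\tau_+$. Put $g=\tau'-1/h>0$ and
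$$F(y)=\frac hq\Big(1-\Big(\frac g{g+y/h}\Big)^q\Big),\qquad0\le y\le1 .$$
The condition on $\tau'$ rearranges to $\delta:=1/c-F(1)>0$. The function $F$ is increasing, and
$$(g+y/h)F(y)-\frac ph\int_0^yF=y.\tag{9}$$
Indeed, both sides vanish at 0, and the left side has derivative $(g+y/h)F'+(q/h)F=1$.

Choose the levels so that $n_j=\lceil c\rho(\delta+F(j/k))\rceil$. Then $n_0\ge1$ and $n_k=\rho$. Bounding the sum in (2) by the integral in (9) gives
$$a_j\ge\frac jk+\delta g-\frac p{hc\rho}.$$
So (2) holds for large constants $\rho$ and $k$. Lemma 3 gives expected run-time at most $(\tau'+o(1))\ln N$, which proves the upper bound.

For strictness, note that $p_c<1/2$, and take $p=p_c+x$ with $x\downarrow0$. Then $1/h(p)=\tau(c)-\Theta(x)$. Also $1-q/(ch)=O(x)$, and its power $1/q\ge1/(1-p_c)>1$ is $o(x)$. Hence $\tau_+(c)<\tau(c)$. ∎

## Appendix E: Proof of Theorem 3

**Part (i):** Fix $0<\tau'<\tau_-(c)$ and let $T=\lfloor\tau'\ln N\rfloor$. The $N^{1-o(1)}$ points of Lemma 2 must be delivered by distinct labelled workers, of which there are at most $2^T$. This is impossible if $\tau'<1/\ln2$.

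Otherwise $\tau'=1/h(p)$ for some $p\le1/2$ with $\varepsilon:=(G(p)-1/c)/3>0$. Put $y_i=\operatorname{dep}(i)/T$ and
$$\Phi(u)=\frac1{cN}\sum_{i:\,y_i>u}(1-y_i)_+,\qquad \mathcal L[\phi]=\phi(0)+\int_0^p\frac{\phi(u)}{(1-u)^2}\,du .$$
Worker $i$ contributes $(1-y_i)_+/(1-\min\{y_i,p\})\le1$ to $cN\mathcal L[\Phi]$. Thus $\mathcal L[\Phi]\le1/c$. Integration by parts gives $\mathcal L[h(p)-h(\cdot)]=G(p)$, and $\mathcal L[1]\le2$. Consequently, some $u\in[0,p]$ satisfies
$$\Phi(u)\le h(p)-h(u)-\varepsilon .$$

Apply Lemma 2 with $\theta_i=(T-\operatorname{dep}(i))_+$ if $y_i>u$, and $\theta_i=0$ otherwise. Then
$$\bar\theta/c=T\Phi(u)\le\ln N-Th(u)-\varepsilon T.$$
With probability $1-o(1)$, at least $e^{Th(u)+\varepsilon T/2}$ points of $I$ are slow. A slow point can be delivered only by a labelled worker of depth at most $uT$. By Lemma 1 and (1), there are at most $e^{Th(u)}$ such workers. So the run does not end by $T$.

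**Part (ii):** A scheme that nearly attains $\log_2N$ must gather most of its data through nearly complete binomial trees. We show that the bottom parts of these trees are too deep for the stragglers.

Choose $\varepsilon\in(0,1/4)$ with $(1+9\varepsilon)/(c\ln4)\le1-\varepsilon$. Put
$$\Lambda=\log_2N,\quad J=\lceil1/\varepsilon\rceil,\quad\gamma_j=\varepsilon^{3(j+1)},\quad\eta=\gamma_J,\quad T=\lfloor(1+\eta)\Lambda\rfloor .$$

*Choosing a scale.* Call a set of workers *gatherable* if all its members are labelled under some single-port schedule in $[0,T]$. Repeatedly remove a largest gatherable set from the remaining workers. Let $U_j$ be the union of the removed sets with at least $N^{1-\gamma_j}$ members.

Since $U_0\supseteq\dots\supseteq U_J$, there is $j<J$ such that $U_j\setminus U_{j+1}$ has at most $\varepsilon N$ members. Write $\gamma=\gamma_j$ and $\gamma'=\varepsilon^3\gamma\ge\eta$. Every gatherable set disjoint from $U_j$ has fewer than $N^{1-\gamma}$ members, and $U_{j+1}$ consists of at most $N^{\gamma'}$ removed sets.

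*Good workers.* For each removed set in $U_{j+1}$, fix a labelling and pad its words with zeros to length $T$. Let $m=\lfloor\gamma\Lambda\rfloor$. Call a member *good* if its last $m$ letters contain at least $(1/2-\varepsilon)m$ ones. By Hoeffding's inequality, the number of members of $U_{j+1}$ that are not good is at most
$$N^{\gamma'}2^Te^{-2\varepsilon^2m}\le N^{1+2\gamma'-2\varepsilon^2\gamma}=o(N).$$

For good $i$, let $v(i)$ be the ancestor whose word is the first $T-m$ letters of the word of $i$, with trailing zeros removed. It is at least $(1/2-\varepsilon)m$ edges above $i$. A node equals $v(i)$ for at most $2^m$ members of each removed set, and hence for at most $N^{\gamma+\gamma'}$ good workers in total.

*Marked points.* Apply Lemma 2 with the following thresholds:

- $\theta_i=(1/2+2\varepsilon)\gamma\Lambda$ for good workers;
- $\theta_i=2\gamma\Lambda$ for the other workers of $U_j$;
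- $\theta_i=0$ outside $U_j$.

Then $\bar\theta\le(1/2+4\varepsilon+o(1))\gamma\Lambda$. By the choice of $\varepsilon$, each point of $I$ is slow with probability at least $\xi=N^{-(1-\varepsilon)\gamma}$. Using independent coins, *mark* some slow points so that each point of $I$ is marked with probability exactly $\xi$.

Let $M=N^{1-o(1)}$ be the number of points of $I$. By Chernoff bounds and a union bound, two things hold with probability $1-o(1)$. At least $\xi M/2$ points are marked. For every node $v$, at most $2\xi N^{\gamma+\gamma'}$ marked points have a good holder $i$ with $v(i)=v$.

Suppose that the run also ends by $T$. Workers outside $U_j$ deliver fewer than $N^{1-\gamma}$ marked points. By Lemma 1(c), workers with threshold $2\gamma\Lambda$ deliver at most $2^{T-2\gamma\Lambda}\le N^{1-\gamma}$. Both numbers are $o(\xi M)$, so good workers deliver at least $\xi M/4$ marked points. Their ancestors $v(i)$ therefore include at least
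$$\frac M{8N^{\gamma+\gamma'}}=N^{1-\gamma-\gamma'-o(1)}$$
distinct nodes.

The delivering chain reaches each of these nodes no earlier than time
$$(1/2+2\varepsilon)\gamma\Lambda+(1/2-\varepsilon)m\ge(1+\varepsilon)\gamma\Lambda-1.$$
By Lemma 1(c), there are at most $2N^{1+\eta-\gamma-\varepsilon\gamma}$ such nodes. Since $\eta+\gamma'\le2\varepsilon^3\gamma<\varepsilon\gamma$, this is a contradiction. ∎

## Appendix F: Proofs of Corollary 1 and Remark 2

**Corollary 1:** Part 1 follows from Theorems 1 and 3, since $p_c=1/2$ exactly when $c\le1/\ln4$.

For part 2, put $\psi(\sigma)=1/(1-h^{-1}(\sigma))$ on $[0,\ln2]$. This function is increasing and log-convex. With $\sigma=1/\tau_-(c)$, Jensen's inequality gives
$$\frac1c\ge\int_0^\sigma\psi\ge\sigma\psi(\sigma/2).$$
The ratio $\psi(\sigma/1.21)/\psi(\sigma/2)$ increases with $\sigma$. At $\sigma=\ln2$ it is at most $0.89/0.74<1.21$, because $h(0.11)<(\ln2)/2$ and $h(0.26)>(\ln2)/1.21$. Hence $(\sigma/1.21)\,\psi(\sigma/1.21)\le1/c$, which means that $1/\tau(c)\ge\sigma/1.21$.

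For part 3, use $h(p)\sim p\ln(1/p)$ as $p\to0$. First, $\tau=c/(1-p_c)$ and $cp_c\sim1/\ln c$. Next,
$$G(p)=h(p)+\int_0^p\frac{uh'(u)}{1-u}\,du=h(p)\big(1+(\tfrac12+o(1))p\big),$$
which gives the expansion of $\tau_-$. Finally, take $p=(\ln c)/c$ in the definition of $\tau_+$. Then $z=q/(ch)\to0$, and
$$1-(1-z)^{1/q}=\frac1q\int_0^z(1-t)^{p/q}\,dt=\frac zq\big(1-(\tfrac12+o(1))pz\big).$$
So $\tau_+\le c+(\frac12+o(1))p/h=c+(\frac12+o(1))/\ln c$. The matching bound follows from $\tau_+\ge\tau_-$. ∎

**Remark 2:** Put $\nu=n-s$. Every run of CR takes time at least $bNr_{\rm CR}+L\nu$, which we may assume is $O(\ln N)$. Since $n/(s+1)\le\nu$, we have $r_{\rm CR}\ge1/(L\nu^L)$. Hence $\nu\ge2$ and $L\ge(1-o(1))\ln N/\ln\nu$. This gives the first term of $\tau_{\rm reg}$.

For the second term, fix $\varepsilon\in(0,c)$ and apply Lemma 2 with $T=\lfloor L+(c-\varepsilon)\ln N\rfloor$ and $\theta_i=T-\operatorname{dep}(i)$. The mean depth is at least $L-1$. So with probability $1-o(1)$ some point is slow, and it cannot be delivered by $T$.

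Finally, $1/h(p)$ decreases and $p/h(p)$ increases on $(0,1/2]$. Therefore $\tau(c)\le\max\{1/h(p),\,c+p/h(p)\}$ for every $p$ in this range. At $p=1/\nu$ we have $h(p)>(\ln\nu)/\nu$, and so $\tau(c)<\tau_{\rm reg}(c)$. ∎
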